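# Robust Batched Multi-armed Bandits: The Optimal Trade-off Between Batches, Regret and Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic $K$-armed bandits in which $T$ pulls are made in $B$ batches and an adversary corrupts the rewards with an unknown budget $C$. The known upper and lower bounds for this problem are polynomially far apart. We close the gap up to logarithmic factors. First, we determine all pairs $(H,q)$ for which the regret bound $HK/\Delta+qC$ is achievable, where $\Delta$ is the smallest positive gap. In particular, the best factor in front of $K/\Delta+C$ is $(T/K)^{4/(3B+1)}$ for odd $B$ and $(T/K)^{4/(3B+2)}$ for even $B$. Without corruption it is $(T/K)^{1/B}$, so robustness costs asymptotically a quarter of the batches. Second, we characterize the achievable gap-free bounds and obtain the minimax regret for a known budget in closed form. One algorithm with a fixed grid attains all the upper bounds against adaptive adversaries. The lower bounds hold for adaptive, randomized grids and oblivious adversaries.

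## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and tries to earn nearly as much as the best arm. The standard model returns every reward immediately and without manipulation.

Clinical trials and marketing campaigns instead run in a few stages, and the outcomes of a stage arrive together. This is the *batched* bandit problem (Perchet et al. 2016; Gao et al. 2019). For a fixed number of arms, its optimal gap-dependent regret with $B$ batches is $T^{1/B}/\Delta$, up to logarithmic factors.

The feedback in these applications can also be manipulated. In the *adversarial corruption* model (Lykouris, Mirrokni, and Paes Leme 2018), a fully sequential learner pays only an additive term proportional to the corruption budget. A batched learner is more exposed, because corrupting one short batch can mislead it throughout a much longer one.

Hu and Chen (2025) studied the two difficulties together. For fixed $K$, their algorithm has regret $\tilde O(T^{4/(B+3)}/\Delta+T^{1/(B+3)}C)$, and their lower bound has order $T^{1/B}(1+C^{1-1/B})$. The best factor in front of $1/\Delta+C$ was therefore only known to lie between $T^{1/B}$ and $T^{4/(B+3)}$. This leaves the following question:

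*Which regret guarantees can be achieved with $B$ batches under adversarial corruption?*

We answer it with the BaLoG algorithm (**Ba**tched probing with **Lo**wer-confidence **G**aps) and matching lower bounds. For $B\ge3$, neither earlier exponent is the right one. Tables 1 and 2 give the comparison, where

$$\beta_B=\frac{3B+1}{4}\ \text{ for odd }B,\qquad \beta_B=\frac{3B+2}{4}\ \text{ for even }B .$$

| Method | Coefficient of $1/\Delta$ | Coefficient of $C$ |
|---|---|---|
| Gao et al. (2019); Esfandiari et al. (2021) | $T^{1/B}$ | no guarantee |
| Hu and Chen (2025) | $T^{4/(B+3)}$ | $T^{1/(B+3)}$ |
| BaLoG, balanced | $T^{1/\beta_B}$ | $T^{1/\beta_B}$ |
| BaLoG, optimal at $C=0$ | $T^{1/B}$ | $T^{3/(2B)}$ |

*Table 1: Gap-dependent regret for fixed $K$, without logarithmic factors. Earlier bounds are recalled only for comparison, and no proof below uses them.*

| | $B=2$ | $B=3$ | $B=4$ | $B=5$ | large $B$ |
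|---|---|---|---|---|---|
| Earlier lower bound | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/B$ |
| Earlier upper bound | $4/5$ | $2/3$ | $4/7$ | $1/2$ | $\sim 4/B$ |
| This paper (tight) | $1/2$ | $2/5$ | $2/7$ | $1/4$ | $\sim 4/(3B)$ |

*Table 2: The exponent of $T$ in the best factor in front of $1/\Delta+C$.*

Our contributions are the following.

- **The gap-dependent frontier.** Up to logarithmic factors in $H$ and $q$, the bound $HK/\Delta+qC$ is achievable for all $C$ if and only if
$$\frac TK\le H\cdot\min\{q^2,\ q\sqrt H,\ H^2\}^{\lfloor (B-1)/2\rfloor}\cdot\min\{H,q\}^{\mathbb I\{B\text{ even}\}}.$$
- **A new obstruction.** The term $q\sqrt H$ comes from an attack whose damage appears two batches after the corruption. We show that an oblivious adversary can repeat this attack at every scale, even when the grid is adaptive and secret.
- **The gap-free frontier.** A one-line recursion decides whether a bound $f(C)$ is achievable. It yields the minimax regret for a known budget, which is a maximum of $B$ explicit terms.

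## 2 Related Work

**Batched bandits.** Perchet et al. (2016) obtained near-optimal rates for two arms. Gao et al. (2019) treated $K$ arms and proved lower bounds for adaptive grids. Their proof considers the first batch that reaches a prescribed deadline, and we use the same decomposition. Esfandiari et al. (2021) refined the stochastic bounds and also studied fully adversarial rewards. Qiao and Wu (2026) consider batch structures that are imposed on the learner.

**Bandits with adversarial corruptions.** The model is due to Lykouris, Mirrokni, and Paes Leme (2018). BARBAR (Gupta, Koren, and Talwar 2019) samples arms at random according to estimated gaps, never discards an arm, and recomputes its estimates in each epoch. Hu and Chen (2025) and Hu, Wang, and Chen (2025) fix the epoch lengths in advance and give the spare pulls to the empirically best arm. Our algorithm uses both designs. Lower confidence bounds on gaps were used to control exploration by Seldin and Lugosi (2017). Tsallis-INF (Zimmert and Seldin 2021) is also robust to corruption, but it updates after every pull.

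**Batched bandits with adversarial corruptions.** The closest work is Hu and Chen (2025). For fixed $K$, their upper bound is the point $H=q^4$ of our frontier. Their lower bound term $T^{1/B}C^{1-1/B}$ is the last of the $B$ terms in our minimax formula.

## 3 Preliminaries

### Problem Setup

**Bandits with adversarial corruptions.** There are $K$ arms and $T$ rounds, with $2\le K\le T$. In round $t$:

1. The environment draws a reward vector $r_t\in[0,1]^K$ from a fixed distribution with mean $(\mu_1,\dots,\mu_K)$, independently of the past.
2. The adversary sees $r_t$ and all earlier rewards and actions, and chooses $\tilde r_t\in[0,1]^K$.
3. The learner pulls an arm $k_t$, which produces the observation $\tilde r_t(k_t)$.

The adversary has *budget* $C$ if $\sum_t\|\tilde r_t-r_t\|_\infty\le C$ almost surely. It is *oblivious* if it ignores the learner's actions. Unless stated otherwise, the learner does not know $C$.

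Let $k^*$ be an optimal arm, $\Delta_k=\mu_{k^*}-\mu_k$ and $\Delta=\min_{\Delta_k>0}\Delta_k$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{k_t}.$$

**Batched algorithms.** A $B$-batch algorithm has a private random seed $\omega$ and a grid $0=t_0\le t_1\le\dots\le t_B=T$. The endpoint $t_m$ and the arms pulled in rounds $(t_{m-1},t_m]$ are functions of $\omega$ and the observations up to round $t_{m-1}$. The grid may thus be adaptive and randomized. The adversary knows the algorithm but does not see $\omega$.

### Notation

We set $\lambda=10\ln(2T)$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $B$ and $\ln T$. We count powers of $B$ as logarithmic because $O(\ln T)$ batches already give the sequential rates up to logarithms (Remark 1).

## 4 Algorithm

BaLoG takes a *schedule* $1\le n_1\le\dots\le n_B$ with $Kn_B\ge T$. It also takes a positive, nonincreasing *probing rule* $\psi$ with $\psi(0)=\infty$. Batch $m$ has about $Kn_m$ rounds. An arm whose estimated gap is $x>0$ receives at most $\psi(x)$ of them in expectation.

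> **Algorithm 1: BaLoG**
>
> 1. Set $\Delta_k^0=0$ for every arm $k$.
> 2. For $m=1,\dots,B$, stopping as soon as $T$ rounds have been played:
>    - Set $N_m=\lceil Kn_m\rceil$ and choose a leader $\ell_m$ with $\Delta^{m-1}_{\ell_m}=0$.
>    - Set $n_k^m=\min\{n_m,\psi(\Delta_k^{m-1})\}$ for $k\ne\ell_m$, and $n^m_{\ell_m}=N_m-\sum_{k\ne\ell_m}n_k^m$.
>    - In each of the next $N_m$ rounds, independently pull arm $k$ with probability $n_k^m/N_m$.
>    - Let $S_k^m$ be the sum of the observations of arm $k$ in this batch. Set $r_k^m=\min\{1,S_k^m/n_k^m\}$ and $w_k^m=\sqrt{\lambda/n_k^m}$.
>    - Set $\Delta_k^m=\max\big\{0,\ \max_l(r_l^m-w_l^m)-(r_k^m+w_k^m)\big\}$.

A leader always exists, since an arm maximizing $r_l^m-w_l^m$ has $\Delta^m_l=0$.

**Forgetting in two batches.** The estimate $\Delta_k^m$ subtracts the confidence widths of both arms being compared. With high probability, it can exceed $\Delta_k$ only through corruption in batch $m$ itself. Such corruption may widen the intervals of batch $m+1$, but wide intervals cannot cause a new overestimate. It therefore enters our regret bound only for batches $m+1$ and $m+2$. In the analysis of BARBAR the effect instead decays geometrically over all later epochs, which is expensive when epoch lengths grow polynomially.

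### Gap-Dependent Regret

Fix $H\ge4$ and $q\ge2$. Let $g=\min\{H,q\}$ and $G=\min\{g^2,q\sqrt H\}$, and define

$$n_1=H,\qquad n_2=gH,\qquad n_{m+2}=Gn_m. \tag{1}$$

Thus $n_B=H\,G^{\lfloor(B-1)/2\rfloor}g^{\mathbb I\{B\text{ even}\}}$, which is the expression in the introduction. All proofs are in the Appendix.

**Theorem 1.** *Suppose that schedule (1) satisfies $Kn_B\ge T$. Against every adversary with budget $C$, BaLoG with $\psi(x)=16\lambda H/x^2$ has*
$$R(T)\le 64qC+O\bigg(H\ln T\Big(\sum_{\Delta_k>0}\frac B{\Delta_k}+\frac K\Delta\Big)\bigg).$$

### Gap-Free Regret

Call a function $f:[0,\infty)\to[K,\infty)$ a *profile* if $f$ is nondecreasing, $f(c)/c$ is nonincreasing, and $f(c)\ge c$. Every nondecreasing concave function above $\max\{K,c\}$ is a profile. Define

$$H=\frac{f(0)}K,\qquad n_1=H,\qquad n_{m+1}=\min\Big\{H\sqrt{n_m},\ \frac{f(Kn_m)}K\Big\}. \tag{2}$$

**Theorem 2.** *Suppose that schedule (2) satisfies $Kn_B\ge T$. Against every adversary with budget $C$, BaLoG with $\psi(x)=\sqrt\lambda H/x$ has*
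$$R(T)\le 64Bf(C)+O\big(Bf(0)\sqrt{\ln T}\big).$$

**Remark 1.** With $(H,q)=(4,2)$ in (1), or $f(c)=2\sqrt{KT}+2c$ in (2), the schedule at least doubles until $Kn_m\ge T$. Hence $O(\ln T)$ batches give regret $\tilde O(K/\Delta+C)$ and $\tilde O(\sqrt{KT}+C)$, respectively.

## 5 Lower Bounds

Neither schedule can be improved. In this section and the Appendix, $\eta=2^{-15}B^{-2}$.

### Gap-Dependent Regret

**The decoy attack.** Consider two arms, three batches, and a learner that promises regret $H(1/\Delta+C)$. Ignoring constants, its first two batches have lengths at most $H$ and $H^2$.

The adversary spends $C=H$ to make arm 2 look worse by a constant during the first batch. This observation might be genuine, so the learner can pull arm 2 only $H$ times in the second batch. If the true gap is $H^{-1/2}$, these pulls expose the deception but do not identify the better arm. The last batch then costs $T/\sqrt H$, whereas the promised regret is $H^2$. This forces $H\gtrsim T^{2/5}$.

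For more batches, a learner that has detected corruption can afford to explore more. The proof overcomes this by shrinking successive decoys at a rate that makes the earlier corruption negligible.

**Theorem 3.** *Suppose that schedule (1) satisfies $Kn_B\le T$. For every $B$-batch algorithm, there are an instance, a budget $C$, and an oblivious adversary with that budget such that*
$$R(T)>\eta\Big(\frac{HK}\Delta+qC\Big).$$
*The instance has a unique optimal arm, and all other arms have gap $\Delta$.*

**Corollary 1.** *Let $x=T/K\ge4^B$.*

*(a) The smallest $\rho$ for which some $B$-batch algorithm always satisfies $R(T)\le\rho(K/\Delta+C)$ lies between $\eta x^{1/\beta_B}$ and $O(B\ln T)\,x^{1/\beta_B}$.*

*(b) Let $B\ge3$. The bound $\tilde O(x^{1/B}K/\Delta+x^{3/(2B)}C)$ is achievable. Conversely, any guarantee $Lx^{1/B}K/\Delta+q'C$ with $L,q'\ge1$ must have $q'\ge(\eta/L)^Bx^{3/(2B)}$.*

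**Remark 2.** For fixed $K$ and $B\ge3$, the natural target $\tilde O(T^{1/B}(1/\Delta+C))$ is therefore impossible.

### Gap-Free Regret

**Theorem 4.** *Suppose that schedule (2) satisfies $Kn_B\le T$. For every $B$-batch algorithm, there are an instance, a budget $C$, and an oblivious adversary with that budget such that $R(T)>\eta f(C)$.*

For a known budget, let $R^*$ be the infimum over $B$-batch algorithms of the worst-case regret over all instances and all adversaries with budget $C$.

**Theorem 5.** *Let $0<C\le T$, put $s_i=2^{B-i}$, and define*
$$\Phi=\max_{1\le i\le B}\big(K^{s_i-1}\,T^{s_i}\,C^{\,i-1}\big)^{1/(2s_i+i-2)}.$$
*Then $\eta\Phi\le R^*\le O(B\sqrt{\ln T})\,\Phi$.*

**Remark 3.** The term $i=1$ is the uncorrupted batched rate, and the term $i=B$ is $T^{1/B}C^{1-1/B}$. The intermediate terms can exceed both. For $B=3$ and fixed $K$,
$$\Phi\asymp\max\{T^{4/7},\ T^{1/2}C^{1/4},\ T^{1/3}C^{2/3}\},$$
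and the middle term dominates when $T^{2/7}<C<T^{2/5}$.

**Remark 4.** In general, no algorithm attains $\tilde O(\Phi)$ for all budgets at once. Take $K=B=2$ and $f(c)=L(T^{2/3}+\sqrt{Tc}+c)$ with $L$ polylogarithmic. Then $Kn_2=\tilde O(T^{5/6})<T$ for large $T$, so Theorem 4 applies.

## 6 Conclusion

We determined, up to logarithmic factors, how the number of batches limits the gap-dependent and gap-free regret of corrupted stochastic bandits. In the gap-free setting, noise and corruption each restrict the growth from one batch to the next, and these are the only restrictions. The gap-dependent setting has a third restriction spanning two batches, which changes the exponent from $1/B$ to about $4/(3B)$.

Our gap-dependent frontier uses the benchmark $K/\Delta$. For fixed $K$ this is equivalent to $\sum_{\Delta_k>0}1/\Delta_k$. We do not determine the frontier for the latter benchmark when $K$ grows with $T$.

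## Appendix A: Auxiliary Lemmas

**Lemma 1** (Freedman 1975). *Let $X_1,\dots,X_N$ be martingale differences with $|X_t|\le a$, whose conditional variances sum to at most $v$. For $x>0$,*
$$\Pr\Big[\Big|\sum_tX_t\Big|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

**Lemma 2.** *For probability measures $P,Q$ and a random variable $Z\in[0,1]$,*
$$\mathbb E_PZ\le2\,\mathbb E_QZ+2\,\mathrm{KL}(P\|Q).$$

*Proof.* The densities satisfy $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$. Multiply by $Z$, integrate, and use the standard inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. ∎

**Lemma 3.** *Schedule (1) satisfies $2n_m\le n_{m+1}\le gn_m$ and $n_{m+2}\le q\sqrt H\,n_m$. Schedule (2) satisfies $1\le n_m\le n_{m+1}\le H^2$.*

*Proof.* In (1), consecutive ratios alternate between $g$ and $G/g=\min\{g,q\sqrt H/g\}$. Both lie in $[2,g]$, and $G\le q\sqrt H$.

In (2), we have $1\le n_1=H\le H^2$. If $n_m\le H^2$, then $n_m\le H\sqrt{n_m}\le H^2$. Since also $f(Kn_m)/K\ge n_m$, the claim follows by induction. ∎

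## Appendix B: Upper Bounds

Let $C_m$ be the corruption spent in batch $m$, with $C_0=0$. Define
$$b_m=C_m/N_m\in[0,1],\qquad b_0=0,\qquad \sigma_m=\sqrt{\lambda/n_m}.$$
A batch is *complete* if all its $N_m$ rounds are played. Let $\mathcal E$ be the event that
$$|r_k^m-\mu_k|\le w_k^m+b_m$$
for every complete batch $m$ and every arm $k$.

**Lemma 4.** $\Pr[\mathcal E]\ge1-T^{-2}$.

*Proof.* Fix $m$ and $k$, and condition on the interaction before batch $m$. Write $n=n_k^m$ and $p=n/N_m$. If $n<\lambda$, then $w_k^m>1$ and the inequality is trivial. Assume $n\ge\lambda$.

For each round $t$ of the batch, let
$$X_t=\big(\mathbb I\{k_t=k\}-p\big)\tilde r_t(k)+p\big(r_t(k)-\mu_k\big).$$
The first summand has mean zero given the past interaction, $r_t$ and $\tilde r_t$. The second has mean zero given the past interaction. Hence the $X_t$ are martingale differences, and the two summands are conditionally uncorrelated. We have $|X_t|\le2$, and the conditional variance is at most $p(1-p)+p^2=p$. Moreover,
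$$\frac{S_k^m}n-\mu_k=\frac1n\sum_tX_t+\frac1{N_m}\sum_t\big(\tilde r_t(k)-r_t(k)\big).$$

The last term is at most $b_m$ in absolute value. By Lemma 1 with $x=\sqrt{\lambda n}\le n$, the first term exceeds $w_k^m$ in absolute value with probability at most $2e^{-0.3\lambda}\le T^{-3}$. Truncating the estimate at 1 does not increase its error.

Each complete batch has at least $K$ rounds, so there are at most $T$ pairs $(m,k)$. A union bound finishes the proof. ∎

Put $\kappa_m=1/\sqrt H$ in the setting of Theorem 1, and $\kappa_m=\sqrt{n_m}/H\le1$ in the setting of Theorem 2. Let
$$\rho_m=b_m+\kappa_mb_{m-1}.$$

**Lemma 5.** *On $\mathcal E$, every complete batch $m$ and every arm $k$ satisfy*
$$\tfrac34\Delta_k-16\sigma_m-2\rho_m\ \le\ \Delta_k^m\ \le\ \Delta_k+2b_m.$$

*Proof.* On $\mathcal E$ we have $r_l^m-w_l^m\le\mu_{k^*}+b_m$ for every $l$, and $r_k^m+w_k^m\ge\mu_k-b_m$. This gives the upper bound, which also holds for $m=0$. Choosing $l=k^*$ in the definition of $\Delta_k^m$ gives
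$$\Delta_k^m\ge\Delta_k-2b_m-2w_k^m-2w_{k^*}^m. \tag{3}$$

The leader has $n^m_{\ell_m}\ge N_m-(K-1)n_m\ge n_m$. By the upper bound for batch $m-1$, every arm therefore has $n_k^m\ge\min\{n_m,\psi(y)\}$, where $y=\Delta_k+2b_{m-1}$. Hence
$$w_k^m\le\sigma_m+\sqrt{\lambda/\psi(y)}.$$

In the setting of Theorem 1, $H\ge4$ gives
$$\sqrt{\lambda/\psi(y)}=\frac y{4\sqrt H}\le\frac{\Delta_k}8+\frac{\kappa_mb_{m-1}}2.$$
In the setting of Theorem 2, we have $\sigma_m\kappa_m=\sqrt\lambda/H$. The AM–GM inequality gives
$$\sqrt{\lambda/\psi(y)}=\sqrt{\sigma_m\kappa_my}\le\sqrt{\sigma_m\Delta_k}+\sqrt{2\sigma_m\kappa_mb_{m-1}}\le\frac{\Delta_k}8+3\sigma_m+\frac{\kappa_mb_{m-1}}2.$$

In both settings, $w_k^m\le4\sigma_m+\Delta_k/8+\kappa_mb_{m-1}/2$. Substituting this into (3), for $k$ and for $k^*$, proves the lower bound. ∎

**Lemma 6.** *On $\mathcal E$, if $m\ge1$ and batch $m+1$ is started, then*
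$$\sum_kn_k^{m+1}\Delta_k\le32Kn_{m+1}\rho_m+256Kn_{m+1}\sigma_m\,\mathbb I\{\Delta\le128\sigma_m\}+\sum_{\Delta_k>0}\Delta_k\,\psi(\Delta_k/2). \tag{4}$$

*Proof.* We use $\sum_kn_k^{m+1}=N_{m+1}\le2Kn_{m+1}$ and divide the suboptimal arms into three cases.

**Case 1:** $\Delta_k\le16\rho_m$. These arms together contribute at most the first term.

**Case 2:** $\Delta_k\le128\sigma_m$. Such arms exist only if $\Delta\le128\sigma_m$. Together they contribute at most the second term.

**Case 3:** Neither inequality holds. Lemma 5 gives $\Delta_k^m\ge\Delta_k/2>0$. Thus $k$ is not the leader, and $n_k^{m+1}\le\psi(\Delta_k/2)$. ∎

The regret is the expected sum, over rounds, of the average gap under the sampling distribution. The first batch contributes at most $2KH$, and the complement of $\mathcal E$ contributes at most 1. It remains to sum (4) over $m$.

### Proof of Theorem 1

Lemma 3 gives $n_{m+1}\le qn_m$, and $\kappa_mn_{m+1}\le qn_{m-1}$ for $m\ge2$. Since $Kn_mb_m\le C_m$,
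$$Kn_{m+1}\rho_m\le q(C_m+C_{m-1}).$$
The first terms of (4) therefore sum to at most $64qC$.

Since $n_{m+1}\le Hn_m$, the second term is at most $256KH\sqrt{\lambda n_m}$. It vanishes unless $\sqrt{n_m}\le128\sqrt\lambda/\Delta$. The $n_m$ at least double, so these terms sum to $O(KH\lambda/\Delta)$.

The third term equals $64\lambda H\sum_{\Delta_k>0}1/\Delta_k$ in each of fewer than $B$ batches. Adding the contributions proves the theorem. ∎

### Proof of Theorem 2

A profile satisfies $bf(x)\le f(bx)$ for $b\in[0,1]$. Hence
$$Kn_{m+1}b_m\le b_mf(Kn_m)\le f(Kn_mb_m)\le f(C).$$
Also $\kappa_mn_{m+1}\le n_m$, because $n_{m+1}\le H\sqrt{n_m}$. So $Kn_{m+1}\kappa_mb_{m-1}\le Kn_mb_{m-1}\le f(C)$, and the first term of (4) is at most $64f(C)$.

The second term is at most $256KH\sqrt\lambda$, and the third is at most $2KH\sqrt\lambda$. Summing over the batches and using $KH=f(0)$ proves the theorem. ∎

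## Appendix C: Lower Bounds

Fix a $B$-batch algorithm. Let $W(\Delta,c)$ be its worst-case regret over oblivious adversaries with budget $c$ and instances with one optimal arm and all other gaps equal to $\Delta$. Let $\mathcal F_t$ be generated by $\omega$ and the observations up to round $t$.

**Deadlines.** We will choose $1\le a_1\le\dots\le a_B\le T/K$. Set $a_0=0$ and $T_m=\lfloor Ka_m\rfloor$, so that $T_m\ge Ka_m/2$. Following Gao et al. (2019), define
$$E_m=\{t_i<T_i\text{ for all }1\le i<m,\text{ and }t_m\ge T_m\}.$$
Since $t_B=T\ge T_B$, the events $E_1,\dots,E_B$ partition the sample space. Let
$$Z_{m,k}=\mathbb I\{E_m\}\cdot\frac{|\{t\le T_m:k_t\ne k\}|}{T_m}\in[0,1].$$

We use three properties of these variables.

- **(Z1)** $Z_{m,k}$ is $\mathcal F_{T_{m-1}}$-measurable. Indeed, if all earlier batches end before their deadlines, batch $m$ is planned from observations available by round $T_{m-1}$. On $E_m$, this plan extends through round $T_m$.
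- **(Z2)** The average of $Z_{m,k}$ over any set of at least two arms is at least $\mathbb I\{E_m\}/2$.
- **(Z3)** If $k$ is optimal and all other gaps equal $\Delta$, the regret is at least $\frac12\Delta Ka_m\,\mathbb E Z_{m,k}$.

**The reference process.** For $z\in[0,\frac12]$, let $\nu(\theta,z)$ be the law of $z+X/2$, where $X\sim\mathrm{Bernoulli}(\theta)$. We will choose deterministic shifts $z_t\in[0,\frac12]$.

Let $P$ be the law of the interaction when, in round $t$, the observation of arm 1 is a fresh draw from $\nu(\frac12,z_t)$ and that of any other arm is a fresh draw from $\nu(\frac12,0)$. Put $D_m=\sum_{t\le T_m}z_t$. Each proof below shows that too small a regret would force $\sum_mP(E_m)<1$.

**Nearly flat instances.** For $0<\varepsilon\le\frac18$, we define a family $\mathcal I(\varepsilon)$. In each member, all arms have law $\nu(\frac12,0)$ except for one *perturbed arm*, which is never arm 1.

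- For $K\ge3$, the perturbed arm is one of $2,\dots,K$ and has law $\nu(\frac12+2\varepsilon,0)$.
- For $K=2$, there are two members, in which arm 2 has law $\nu(\frac12+2\varepsilon,0)$ or $\nu(\frac12-2\varepsilon,0)$.

The members have distinct optimal arms, and all positive gaps equal $\varepsilon$. We index them by their optimal arm $k$ and write $\operatorname{avg}_k$ for the average over the family.

If arms $2,\dots,K$ receive $M$ pulls in total, the perturbed arm receives on average $M/(K-1)\le2M/K$ of them. Each such pull has divergence
$$\mathrm{KL}\big(\nu(\tfrac12,0)\,\|\,\nu(\tfrac12\pm2\varepsilon,0)\big)=-\tfrac12\ln(1-16\varepsilon^2)\le16\varepsilon^2. \tag{5}$$

### Restrictions from One Batch to the Next

**Lemma 7** (corruption). *Let $m\ge1$ and $0<\Delta\le\frac12$, and suppose $z_t\le\Delta$ for all $t$. Then*
$$P(E_m)\le\frac{4\,W(\Delta,\Delta Ka_{m-1})}{\Delta Ka_m}.$$

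*Proof.* For $k\in\{1,2\}$, give arm $k$ the law $\nu(\frac12,\Delta)$ and the other arms the law $\nu(\frac12,0)$. In each round $t\le T_{m-1}$, the adversary subtracts $\Delta$ from arm $k$ and adds $z_t$ to arm 1. This costs at most $\Delta$ per round, and the resulting law agrees with $P$ on $\mathcal F_{T_{m-1}}$.

By (Z1) and (Z3), $\mathbb E_PZ_{m,k}\le2W(\Delta,\Delta Ka_{m-1})/(\Delta Ka_m)$. Now apply (Z2). ∎

**Lemma 8** (noise). *Let $m\ge2$ and $\varepsilon=1/(32\sqrt{Ba_{m-1}})$. Then*
$$P(E_m)\le\frac1{8B}+\frac{8\,W(\varepsilon,D_{m-1})}{\varepsilon Ka_m}.$$

*Proof.* Let $Q_k$ be the law of the interaction on member $k$ of $\mathcal I(\varepsilon)$ when the adversary adds $z_t$ to arm 1 for $t\le T_{m-1}$. This adversary has budget $D_{m-1}$.

Up to round $T_{m-1}$, the laws $P$ and $Q_k$ differ only through the perturbed arm. By the chain rule for relative entropy and (5), their restrictions to $\mathcal F_{T_{m-1}}$ satisfy
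$$\operatorname{avg}_k\mathrm{KL}(P\|Q_k)\le16\varepsilon^2\cdot\frac{2T_{m-1}}K\le\frac1{32B}.$$
By (Z1), (Z2) and Lemma 2,
$$P(E_m)\le4\operatorname{avg}_k\mathbb E_{Q_k}Z_{m,k}+4\operatorname{avg}_k\mathrm{KL}(P\|Q_k).$$
Property (Z3) bounds the first term. ∎

### Proof of Theorem 3

Assume, for a contradiction, that
$$W(\Delta,c)\le\eta\,(HK/\Delta+qc)\qquad\text{for all }\Delta\text{ and }c. \tag{6}$$
All our deadlines will have $a_1=H$. Lemma 7 with $\Delta=\frac12$ then gives
$$P(E_m)\le20\eta\qquad\text{if }m=1\text{ or }a_m=qa_{m-1}. \tag{7}$$
If $a_m=Ha_{m-1}$ and $qD_{m-1}\le KH\sqrt{a_{m-1}}$, then $W(\varepsilon,D_{m-1})\le2\eta HK/\varepsilon$ in Lemma 8. In that case,
$$P(E_m)\le\frac1{8B}+2^{14}\eta B=\frac5{8B}. \tag{8}$$

**Case 1:** $q\le\sqrt H$ or $q\ge H^{3/2}$. Take $a_m=n_m$ and $z_t=0$. All ratios $a_m/a_{m-1}$ with $m\ge2$ equal $q$ in the first range and $H$ in the second. By (7) and (8), $\sum_mP(E_m)\le5/8$, a contradiction.

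**Case 2:** $\sqrt H<q<H^{3/2}$. Now $G=q\sqrt H>H\ge4$. Take
$$a_m=\begin{cases}n_m,&m\text{ odd or }m=B,\\ qn_{m-1},&m\text{ even and }m<B.\end{cases}$$
This sequence is nondecreasing, and $a_B=n_B\le T/K$.

Call $m$ a *decoy index* if $m$ is odd and $m+2\le B$. For each decoy index, set
$$\delta_m=\frac H{2\sqrt{n_{m+2}}},\qquad u_m=Kn_m\delta_m,\qquad z_t=\delta_m\ \text{ for }T_{m-1}<t\le T_m.$$
All other shifts are zero. The shifts are valid because $\delta_m\le\delta_1=\frac12(\sqrt H/q)^{1/2}\le\frac12$.

Since $q<H^{3/2}$, we have $u_1\ge K\sqrt H/2\ge2$. From one decoy index to the next, $u_m$ grows by the factor $\sqrt G\ge2$. Together with $n_{m+2}=q\sqrt H\,n_m$, this gives
$$u_m\ge m,\qquad D_m\le2u_m,\qquad qu_m=\tfrac12K\sqrt{Hn_{m+2}}. \tag{9}$$

**Lemma 9** (decoy). *Under (6), every decoy index $m$ satisfies*
$$P(E_{m+2})\le2436\,\eta+4e^{-7m}.$$

*Proof.* Write $n=n_{m+2}=a_{m+2}$. Let $A=\{t_i<T_i\text{ for all }1\le i\le m\}$, and define
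$$\tau=\begin{cases}\max\{T_m,\min\{t_{m+1},T_{m+1}\}\}&\text{on }A,\\ T_m&\text{otherwise.}\end{cases}$$
Let $M$ be the number of rounds $t\in(T_m,\tau]$ with $k_t\ne1$.

On $A$, batch $m+1$ is planned before round $T_m$. Hence $\tau$, the arms pulled in $(T_m,\tau]$, and $M$ are all $\mathcal F_{T_m}$-measurable.

The event $A\cap\{t_{m+1}<T_{m+1}\}$ is also in $\mathcal F_{T_m}$, and it contains $E_{m+2}$. On this event $t_{m+1}\le\tau$, so batch $m+2$ is planned from observations available by round $\tau$. Therefore $Z_{m+2,k}$ is $\mathcal F_\tau$-measurable.

*Step 1: the learner explores little after the decoy.* Consider the instance in which arm 1 has law $\nu(\frac12,\delta_m)$ and the other arms have law $\nu(\frac12,0)$. The adversary adds $z_t-\delta_m$ to arm 1 for $t\le T_{m-1}$ and does nothing afterwards. The resulting law agrees with $P$ on $\mathcal F_{T_m}$.

The cost $c$ is zero if $m=1$. If $m\ge3$, then $c\le D_{m-2}+Ka_{m-1}\delta_m$. Using (9), $Hn_m\le n$ and $qa_{m-1}=n/H$, we obtain
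$$qc\le K\sqrt{Hn_m}+\frac{Kn\delta_m}H\le\tfrac32K\sqrt n.$$
Also $HK/\delta_m=2K\sqrt n$. The regret on this instance is at least $\delta_m\mathbb E_PM$, so (6) gives
$$\mathbb E_PM\le\frac{4\eta K\sqrt n}{\delta_m}=\frac{8\eta Kn}H. \tag{10}$$

*Step 2: a smaller gap remains unresolved.* Let
$$\varepsilon=\frac{\delta_m}{8\sqrt H}=\frac1{16}\sqrt{\frac Hn}\le\frac1{32}.$$
On member $k$ of $\mathcal I(\varepsilon)$, consider an adversary that acts only in rounds $t\le T_m$. It adds $z_t$ to arm 1. Whenever the Bernoulli variable of the perturbed arm takes its more likely value, the adversary flips it with probability $2\varepsilon/(\frac12+2\varepsilon)$. This makes the variable fair.

Let $Q_k$ be the resulting law. It agrees with $P$ on $\mathcal F_{T_m}$. The shifts vanish on $(T_m,T_{m+1}]$, so in rounds $(T_m,\tau]$ the two laws differ only through the perturbed arm. Given $\mathcal F_{T_m}$, the arms pulled in these rounds are fixed. By (5) and (10), the restrictions to $\mathcal F_\tau$ satisfy
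$$\operatorname{avg}_k\mathrm{KL}(P\|Q_k)\le16\varepsilon^2\cdot\frac2K\cdot\frac{8\eta Kn}H=\eta. \tag{11}$$

*Step 3: the attack is cheap.* The number $F$ of flips is binomial with mean $2\varepsilon T_m\le u_m/8$. By Markov's inequality and (9),
$$\Pr[F>8u_m]\le e^{-8u_m}\,\mathbb Ee^F\le e^{-8u_m+(e-1)u_m/8}\le e^{-7m}.$$

Modify the adversary so that it stops flipping after $\lfloor8u_m\rfloor$ flips. Each flip costs at most $\frac12$, so the modified adversary has budget $D_m+4u_m\le6u_m$. It differs from the original with probability at most $e^{-7m}$. By (6) and (9),
$$W(\varepsilon,6u_m)\le\eta\big(16K\sqrt{Hn}+3K\sqrt{Hn}\big)=19\eta K\sqrt{Hn}.$$
Since $\frac12\varepsilon Kn=K\sqrt{Hn}/32$, property (Z3) yields
$$\mathbb E_{Q_k}Z_{m+2,k}\le608\,\eta+e^{-7m}. \tag{12}$$

Finally, apply (Z2) and Lemma 2 on $\mathcal F_\tau$. With (11) and (12), this gives
$$P(E_{m+2})\le4(608\,\eta+e^{-7m})+4\eta.\qquad ∎$$

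We now bound $P(E_m)$ for every index in Case 2.

- The index $m=1$ and all even $m<B$ are covered by (7).
- All odd $m\ge3$ are covered by Lemma 9.
- If $B$ is even and $q\le H$, then $a_B=qa_{B-1}$, and (7) applies.
- If $B$ is even and $q>H$, then $a_B=Ha_{B-1}$. For $B=2$ we have $D_{B-1}=0$. For $B\ge4$, (9) gives $qD_{B-1}=qD_{B-3}\le K\sqrt{Ha_{B-1}}$. In both cases (8) applies.

Since $2436\,\eta\le5/(8B)$, we conclude that
$$1=\sum_{m=1}^BP(E_m)\le\frac58+4\sum_{m\ge1}e^{-7m}<1.$$
This contradiction refutes (6) and proves the theorem. ∎

### Proof of Theorem 4

Assume that $W(\Delta,c)\le\eta f(c)$ for all $\Delta$ and $c$. Take $z_t=0$ and $a_m=n_m$ from (2).

If $m=1$ or $Kn_m=f(Kn_{m-1})$, Lemma 7 with $\Delta=\frac12$ gives $P(E_m)\le8\eta$. Otherwise $n_m=H\sqrt{n_{m-1}}$. Since $W(\varepsilon,0)\le\eta KH$, Lemma 8 then gives
$$P(E_m)\le\frac1{8B}+256\,\eta\sqrt B. \tag{13}$$
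In either case $P(E_m)\le5/(8B)$, which contradicts $\sum_mP(E_m)=1$. ∎

## Appendix D: The Explicit Rates

### Proof of Corollary 1

(a) If $H=q$, then $G=H^{3/2}$ and $n_B=H^{\beta_B}$. Take $H=q=x^{1/\beta_B}\ge4$, so that $Kn_B=T$. Theorems 1 and 3 both apply, and $\sum_{\Delta_k>0}1/\Delta_k\le K/\Delta$.

(b) For the upper bound, take $H=x^{1/B}$ and $q=H^{3/2}$. Then $n_B=H^B=x$, and Theorem 1 applies.

For the converse, put $H=Lx^{1/B}/\eta$ and $q=q'/\eta$. The assumed guarantee equals $\eta(HK/\Delta+qC)$, so Theorem 3 forces $n_B>x$. Lemma 3 gives
$$n_B\le H^{B-3}n_3\le qH^{B-3/2}.$$
Hence $q'>\eta\,xH^{3/2-B}\ge(\eta/L)^Bx^{3/(2B)}$. ∎

### Proof of Theorem 5

The terms $i=1$ and $i=B$ show that $\Phi\ge K$ and $\Phi\ge C$. Hence $f(c)=\Phi\max\{1,c/C\}$ is a profile. Put $H=\Phi/K$ and $q=\Phi/C\ge1$. Since $Kn_m\ge\Phi\ge C$, schedule (2) becomes
$$n_{m+1}=\min\{H\sqrt{n_m},\ qn_m\}.$$

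*Solving the recursion.* The numbers $v_m=n_m/H^2$ satisfy $v_1=1/H$ and $v_{m+1}=\min\{\sqrt{v_m},qv_m\}$. Both maps are increasing, so $v_B$ is the minimum over all sequences of $B-1$ applications of them. Since $\sqrt{qv}\le q\sqrt v$, some minimizing sequence performs all its multiplications first. Therefore $v_B=\min_i(q^{i-1}/H)^{1/s_i}$, and
$$\frac{Kn_B}T=\min_{1\le i\le B}\left(\frac{\Phi^{2s_i+i-2}}{K^{s_i-1}T^{s_i}C^{i-1}}\right)^{1/s_i}=1.$$

*Upper bound.* Apply Theorem 2, noting that $f(0)=f(C)=\Phi$.

*Lower bound.* Suppose that an algorithm has regret at most $\eta\Phi$ on every instance and against every adversary with budget $C$. Take $a_m=n_m$ and $z_t=0$.

- For $m=1$, Lemma 7 with $\Delta=\frac12$ uses no corruption and gives $P(E_1)\le8\eta$.
- If $n_m=qn_{m-1}$, apply Lemma 7 with $\Delta=C/(2Kn_{m-1})\le\frac12$. The budget used is $C/2$ and $\Delta Kn_m=\Phi/2$, so $P(E_m)\le8\eta$.
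- If $n_m=H\sqrt{n_{m-1}}$, then (13) holds, because $W(\varepsilon,0)\le\eta\Phi=\eta KH$.

These probabilities sum to at most $5/8$, a contradiction. Hence $R^*\ge\eta\Phi$. ∎
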